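# Sharp universal approximation rates for shallow ReLU networks and their tangent kernels near initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the width at which a shallow ReLU network, its neural tangent kernel (NTK) linearization, or both with the same weights can approximate continuous functions, when no node may move farther than $\rho$ from Gaussian initialization. Fix the dimension $d$, and let $\delta$ be the continuity scale of the target. For $\rho\le1$, the NTK needs $\Theta(\delta^{-2d}\rho^{-2})$ nodes. The network needs the same number when $\rho\le\delta$, and $\Theta(\delta^{-(d+3)}\rho^{-(d-1)})$ when $\delta\le\rho\le1$. Simultaneous approximation costs only the larger of the two widths. The upper bounds hold in the uniform norm and contain no logarithms of $\delta$.

In particular, the rate $\delta^{-10(d+1)}$ of Ji, Telgarsky and Xian improves to the optimal $\delta^{-\max\{2d,d+3\}}$, and further to $\delta^{-(d+3)}$ if only the mean square movement is bounded. The gap between networks and linearizations about which they asked exists exactly when $d\ne3$, for radii $\delta\ll\rho\le 1$. It favors the network for $d\ge4$ and the linearization for $d\le2$.

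## 1 Main result and overview

Draw standard Gaussian weights $w_1,\dots,w_m\in\mathbb R^{d+1}$ and uniform signs $s_1,\dots,s_m$, all independently. Moving the weights to $\tau=(\tau_j)_{j=1}^m$ produces a ReLU network and a linearized network, the finite width NTK:

$$
\mathrm{Net}_\tau(x):=\frac{\epsilon}{\sqrt m}\sum_{j=1}^m s_j\sigma(\langle\tau_j,\tilde x\rangle),
\qquad
\mathrm{Lin}_\tau(x):=\frac{\epsilon}{\sqrt m}\sum_{j=1}^m s_j\langle\tau_j,\tilde x\rangle\,\sigma'(\langle w_j,\tilde x\rangle).
$$

Here $\tilde x=(x,1)$, $\sigma(t)=\max\{0,t\}$, $\sigma'(t)=\mathbf 1[t\ge0]$, and $x$ lies in the closed unit ball $\mathbb B\subset\mathbb R^d$. For $\epsilon>0$ and $\delta\in(0,1]$, call $f:\mathbb B\to\mathbb R$ *$(\epsilon,\delta)$-continuous* if $\|x-y\|\le\delta$ implies $|f(x)-f(y)|\le\epsilon$.

Ji, Telgarsky and Xian (2020) approximate such functions by applying a *transport mapping* $\mathcal T:\mathbb R^{d+1}\to\mathbb R^{d+1}$ to each node. Up to a truncation, their weights are

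$$
\tau_j=w_j+\frac{s_j\mathcal T(w_j)}{\epsilon\sqrt m}.\tag{1.1}
$$

Their main theorem has $B:=\sup\|\mathcal T\|=\widetilde O(M^5d^{(5d+9)/2}\epsilon^{-4}\delta^{-5(d+1)})$, where $M$ bounds $|f|$. It states that both models reach $L_2(P)$ error $\widetilde O(\epsilon)$, for a given distribution $P$, at width $(B/\epsilon)^2$. At that width every node moves by at most one. They ask how far this rate can be tightened, and whether networks and their linearizations can be separated, in particular under a bound on each node.

**Contributions.** This work answers both questions.

- **Optimal widths (cf. Theorems 1.1 and 1.2).** For each dimension and each movement radius, the required width is found up to a constant, for either model and for both together.
- **Transports with no linearization error (cf. Section 3).** At the optimal width a node may cross many oscillations of the target, so a Taylor expansion is too crude. The moves are instead chosen so that the two infinite width models agree exactly.
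- **Local estimates on the representing density (cf. Sections 4 and 5).** The NTK pays for the supremum of a density representing $f$, whereas the network pays for averages over balls of radius $\rho$. Both are bounded sharply.

Section 2 passes from infinite to finite width, Sections 3 and 4 complete the upper bound, Section 5 gives the lower bound, and Section 6 lists open problems. The body outlines the arguments, and the appendices contain the full proofs.

### 1.1 Notation, intuition, and main result

Write weights as $w=(a,b)\in\mathbb R^d\times\mathbb R$, let $\mathbf e=(0,\dots,0,1)$, and let $G$ be the standard Gaussian law on $\mathbb R^{d+1}$ as well as its density. Constants $C$ are universal and constants $C_d$ depend only on $d$; both may change between occurrences. The notation $X\lesssim Y$ means $X\le C^dY$.

For $\rho>0$, say that $\tau$ is *$\rho$-close* if

$$
\max_j\|\tau_j-w_j\|\le\rho
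\qquad\text{and}\qquad
\frac1m\sum_j\|\tau_j-w_j\|^2\le1.\tag{1.2}
$$

In the main case $\rho\le1$ the second condition is redundant. For larger $\rho$, it lets a few nodes travel far while the total movement stays on the scale of the initialization. Set $\bar\rho:=\min\{\rho,1\}$ and

$$
m_{\mathrm{Lin}}:=\max\{\delta^{-2d}\rho^{-2},\ \delta^{-(d+1)}\},
\qquad
m_{\mathrm{Net}}:=\begin{cases}\delta^{-2d}\rho^{-2}&\text{if }\rho\le\delta,\\[2pt] \delta^{-(d+3)}\bar\rho^{-(d-1)}&\text{if }\rho\ge\delta.\end{cases}
$$

For intuition, take the target $\epsilon\sin(x_1/\delta)$. It requires threshold units of total weight $\epsilon/\delta$, all pointing within angle $\delta$ of the first axis. About $m\delta^{d-1}$ nodes start there, and each can supply weight $\epsilon\rho/\sqrt m$. This suggests $m\approx\delta^{-2d}\rho^{-2}$ for the NTK. The network can also rotate nodes into position, so its hardest targets have frequencies spread over a cone of aperture $\rho$.

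**Theorem 1.1.** *Let $f$ be $(\epsilon,\delta)$-continuous, let $\rho>0$ and $\eta\in(0,1/2]$, and let $\mathcal H$ be a nonempty subset of $\{\mathrm{Lin},\mathrm{Net}\}$. Suppose*

$$
m\ge(Cd)^d\Big(\max_{H\in\mathcal H}m_H+\frac{f(0)^2}{\epsilon^2\bar\rho^2}\Big)+C\rho^2\ln(1/\eta).
$$

*Then there is a deterministic transport mapping $\mathcal T$, depending on $m$, with $\sup\|\mathcal T\|\le\rho\epsilon\sqrt m$ and the following property. With probability at least $1-\eta$, the weights (1.1) are $\rho$-close and*

$$
\sup_{x\in\mathbb B}|f(x)-H_\tau(x)|\le C\epsilon\big(\sqrt d+\sqrt{\ln(1/\eta)}\big)\qquad\text{for all }H\in\mathcal H.
$$

The term involving $f(0)$ is unavoidable, since $\rho$-close weights change the output at the origin by at most $\epsilon\sqrt m\,\bar\rho$. The main term is also optimal, even in a weaker norm and for weights chosen after seeing the whole initialization.

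**Theorem 1.2.** *Let $P$ be uniform on $\mathbb B$. For all $\epsilon,\rho>0$, $\delta\in(0,1]$, $K\ge1$ and $H\in\{\mathrm{Lin},\mathrm{Net}\}$, there is a smooth $(\epsilon,\delta)$-continuous $f$ with $f(0)=0$ such that, for every $m$,*

$$
\Pr\Big[\text{some $\rho$-close $\tau$ has }\|f-H_\tau\|_{L_1(P)}\le K\epsilon\Big]\le C_dK^d\Big(\delta+\sqrt{m/m_H}\Big).
$$

*For $H=\mathrm{Lin}$, the second condition in (1.2) may be dropped if $m_H$ is replaced by $\delta^{-2d}\rho^{-2}$.*

For fixed $d$ and $\eta$, and with $f(0)=0$, these theorems have three consequences.

1. At $\rho=1$, the setting of Ji et al., the optimal width for both models together is $\Theta(\delta^{-\max\{2d,d+3\}})$.
2. For $d\ge3$, choosing $\rho=B/(\epsilon\sqrt m)$ shows that $B=O(\epsilon\delta^{-d})$ serves both models at every width beyond $O(\delta^{-(d+3)})$. This order of $B$ is optimal at every width, and this order of the width is optimal under (1.2).
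3. For $\delta\le\rho\le1$, the ratio $m_{\mathrm{Lin}}/m_{\mathrm{Net}}$ equals $(\rho/\delta)^{d-3}$. Thus for $d\ne3$ the models separate once $\rho\gg\delta$, even if $\rho\to0$.

### 1.2 Related work

**The NTK and transport mappings.** The NTK is due to Jacot et al. (2018), and Chizat et al. (2019) explain the role of the output scale. The closest work is Ji et al. (2020). The model, the form (1.1), and the strategy of smoothing with a Gaussian, representing with thresholds, and then sampling all come from there. None of their estimates is used; see Remark 5.2. Bai and Lee (2020) randomize weight movements to suppress the linear term while retaining higher order terms, and one ingredient of Section 3 is an exact form of that idea. Removing auxiliary randomness, as in Section 2, goes back to Dvoretzky et al. (1951).

**Random features and unconstrained networks.** Hsu et al. (2021) give polynomially matching width bounds for $L_2$ approximation of Lipschitz functions by random ReLU features. Liu, Mao and Xu (2025) obtain optimal $L_2$ Sobolev rates for fixed hidden weights, losing a logarithm for random ones, and Liu et al. (2026) prove inverse theorems under Euclidean coefficient bounds. Yang and Zhou (2025) and Mao et al. (2024) treat freely chosen weights.

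These optimal rates correspond to width about $\delta^{-d}$, but they do not keep weights near initialization. By Theorem 1.2, an NTK of that width must in the worst case move some node by about $\delta^{-d/2}$. Yehudai and Shamir (2019) and Ghorbani et al. (2021) use ridge functions to show limitations of fixed features in high dimension. The separation here compares worst cases over one class, in fixed dimension, under one movement constraint.

**Infinite width representations.** The density in Section 4 is the classical Radon inversion formula, applied to ReLU networks by Ongie et al. (2020), among others. Its global norms, of order $\epsilon\delta^{-(d+1)/2}$ for thresholds and $\epsilon\delta^{-(d+3)/2}$ for ReLUs, are known (Bach, 2017, up to logarithms; Yang and Zhou, 2025). They account for the exponents $d+1$ and $d+3$ at large $\rho$. He and Tian (2026), building on Seeger et al. (1991), bound such densities sharply in $L_p$ for $1<p<\infty$, and the supremum bound below corresponds to the endpoint $p=\infty$. The main additions here are the bounds at intermediate radii, the exact simultaneous construction, and the matching lower bounds under (1.2).

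## 2 Sampling from a plan

Transport mappings are hard to combine because the network is nonlinear in them. Both models are, however, linear in the *distribution* of moves.

**Definition 2.1.** A *plan* is a compactly supported finite signed measure $\pi$ on pairs $(w,z)\in\mathbb R^{d+1}\times\mathbb R^{d+1}$ with $\|w\|\le6$, such that the $w$-marginal of $|\pi|$ has a bounded Lebesgue density. This density is the *load*. The *range* is the largest $\|z\|$ on the support. Define

$$
\begin{aligned}
\mathrm{cost}(\pi)&:=\|\mathrm{load}\|_\infty+\int\|z\|^2\,d|\pi|,\\
\mathrm{Lin}[\pi](x)&:=\int\langle z,\tilde x\rangle\sigma'(\langle w,\tilde x\rangle)\,d\pi,\\
\mathrm{Net}[\pi](x)&:=\frac12\int\big[\sigma(\langle w+z,\tilde x\rangle)-\sigma(\langle w-z,\tilde x\rangle)\big]\,d\pi.
\end{aligned}
$$

The pair $(w,z)$ instructs a node with weight $w$ and sign $s$ to move to $w+sz$. Cost is subadditive, and a plan of range at most $5$ has $\mathrm{cost}(\pi)\lesssim\|\mathrm{load}\|_\infty$.

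**Theorem 2.2.** *Let $\pi$ be a plan of range at most $\rho$, let $\eta\in(0,1/2]$, and suppose $\epsilon\sqrt m\ge C^d\,\mathrm{cost}(\pi)$ and $m\ge C\rho^2\ln(1/\eta)$. There is a Borel mapping $\mathcal T$ with $\sup\|\mathcal T\|\le\rho\epsilon\sqrt m$ such that, with probability at least $1-\eta$, the weights (1.1) are $\rho$-close and*

$$
\sup_{\mathbb B}|H_\tau-H[\pi]|\le C\epsilon\big(\sqrt d+\sqrt{\ln(1/\eta)}\big)\qquad\text{for both }H\in\{\mathrm{Lin},\mathrm{Net}\}.
$$

The proof realizes negative mass by reversing the move. The load bound ensures that the Gaussian supplies enough nodes at each location, and the remaining nodes stay still. A uniform deviation inequality then controls the sample.

## 3 Plans with no linearization error

Let $p:\mathbb R^{d+1}\to\mathbb R$ be a bounded Borel function vanishing for $\|w\|>5$. Suppose it is continuously differentiable in $b$ for each $a$, with $q:=-\partial_bp$ bounded. Call such a $p$ *regular*. Writing $R[u](x):=\int u(v)\sigma(\langle v,\tilde x\rangle)\,dv$, integration by parts in $b$ gives

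$$
F_p(x):=\int p(w)\sigma'(\langle w,\tilde x\rangle)\,dw=R[q](x).\tag{3.1}
$$

Let $V$ be the volume of the unit ball of $\mathbb R^{d+1}$, and measure the local size of a function by

$$
[u]_r:=\sup_w\Big(\frac1{Vr^{d+1}}\int_{\|v-w\|\le r}u(v)^2\,dv\Big)^{1/2}.
$$

**Lemma 3.1.** *Let $p$ be regular and $\rho>0$, and define*

$$
c_{\mathrm{Lin}}:=\|p\|_\infty/\rho+[p]_1,\qquad c_{\mathrm{Net}}:=[p]_{\bar\rho}/\bar\rho+[q]_{\bar\rho}.
$$

*For each nonempty $\mathcal H\subseteq\{\mathrm{Lin},\mathrm{Net}\}$ there is a plan $\pi$ of range at most $\rho$, with $\mathrm{cost}(\pi)\lesssim\max_{H\in\mathcal H}c_H$, such that $H[\pi]=F_p$ on $\mathbb B$ for all $H\in\mathcal H$.*

The main case adds two plans. The first *gathers* nodes from a ball around each $v$ onto $v$, with compensating half steps that cancel the linear term. The second *spreads* nodes according to the derivative of a signed smoothing kernel $\beta$. Their effects are as follows.

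| Plan | $\mathrm{Lin}$ | $\mathrm{Net}$ |
|---|---|---|
| gather | $0$ | $R[q-q*\beta]$ |
| spread | $R[q]$ | $R[q*\beta]$ |

Each column sums to $R[q]=F_p$.

## 4 Approximating continuous functions

It remains to find a regular density for $f$ with small local averages.

**Lemma 4.1.** *If $f$ is $(\epsilon,\delta)$-continuous, there is a regular $p$ with $\sup_{\mathbb B}|f-F_p|\le4\epsilon$ such that, for $j\in\{0,1\}$ and $\delta\le r\le1$,*

$$
\begin{aligned}
\|\partial_b^jp\|_\infty&\lesssim d^{d/2}\big(|f(0)|+\epsilon\delta^{-d-j}\big),\\
[\partial_b^jp]_r&\lesssim d^{d/2}\big(|f(0)|+\epsilon\delta^{-(d+1)/2-j}r^{-(d-1)/2}\big).
\end{aligned}
$$

The second bound has a geometric source. Within a bounded region of inputs, the hyperplanes indexed by an $r$-ball of weights all lie in a slab of width $O(r)$. Plancherel's theorem controls the part of the target inside the slab, and decay of the inversion kernel controls the rest.

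*Proof of Theorem 1.1.* Take $p$ from Lemma 4.1. Then

$$
c_{\mathrm{Lin}}\lesssim d^{d/2}\big(\epsilon\delta^{-d}/\rho+\epsilon\delta^{-(d+1)/2}+|f(0)|/\bar\rho\big).
$$

If $\rho\le\delta$, then $c_{\mathrm{Net}}\le\|p\|_\infty/\rho+\|q\|_\infty\lesssim d^{d/2}(\epsilon\delta^{-d}+|f(0)|)/\rho$. If $\rho\ge\delta$, the local bounds at $r=\bar\rho$, together with $1/\bar\rho\le1/\delta$, give

$$
c_{\mathrm{Net}}\lesssim d^{d/2}\big(\epsilon\delta^{-(d+3)/2}\bar\rho^{-(d-1)/2}+|f(0)|/\bar\rho\big).
$$

In all cases $c_H\lesssim d^{d/2}(\epsilon\sqrt{m_H}+|f(0)|/\bar\rho)$. The assumed width therefore allows Theorem 2.2 to be applied to the plan from Lemma 3.1. Adding the error $\sup_{\mathbb B}|f-F_p|\le4\epsilon$ finishes the proof. ∎

## 5 Lower bounds via oscillating targets

Write $x=(x_1,x')$, with $x'$ empty when $d=1$. For $1\le\kappa\le N$, define

$$
\Phi(x):=Nx_1+\kappa\|x'\|^2/2.
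$$

The hard targets are multiples of $\sin\Phi$, whose frequencies fill a cone of aperture about $\kappa/N$. The next lemma gives a test function which correlates with $\sin\Phi$ but only weakly with any single node.

**Lemma 5.1.** *Let $r=\kappa/N$. There is a smooth $\psi$ supported in $\mathbb B$ such that*

$$
\Psi(v):=\int\psi(x)\sigma(\langle v,\tilde x\rangle)\,dx
\qquad\text{and}\qquad
J(v):=\int\psi(x)\,\tilde x\,\sigma'(\langle v,\tilde x\rangle)\,dx
$$

*satisfy the following.*

1. *$\|\psi\|_\infty\le C_d$ and $\int\psi\sin\Phi\ge\frac12-C_d/N$.*
2. *For all $v$, $\|J(v)\|\le C_dN^{-1}\kappa^{-(d-1)/2}$ and $|\Psi(v)|\le C_d\|v\|N^{-2}\kappa^{-(d-1)/2}$.*
3. *$\mathbb E_{w\sim G}\sup_{\|v-w\|\le r}\big(\|J(v)\|+N|\Psi(v)|\big)\le C_dN^{-(d+1)/2}r^{(d-1)/2}$.*

Theorem 1.2 follows by taking $N$ of order $1/(K\delta)$, choosing the aperture to suit the model and the radius, and summing the largest correlation that each node can reach.

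**Remark 5.2.** The sampling theorem in Section 2 of Ji et al. (2020) states a bound on $\mathrm{Net}_\tau-\mathrm{Lin}_\tau$ for arbitrary bounded transports. For fixed $d$ and $\eta$, that bound is $O(\epsilon\sqrt{\ln m})$ when $B=\epsilon\sqrt m$. Its proof omits a factor $m$ when bounding the mean, and the statement fails in this generality.

To see this, take $d=\epsilon=\rho=1$ and $m=\Theta(\delta^{-2})$. Combined with Theorem 1.1 for $\mathrm{Lin}$, the bound would give network error $K=O(\sqrt{\ln(1/\delta)})$ with constant probability. Theorem 1.2 bounds that probability by $O(K\delta)$. Agreement of the two models therefore needs a separate argument, which Lemma 3.1 supplies.

## 6 Open problems

The bounds match in $\delta$ and $\rho$, but the factor $(Cd)^d$ is not shown to be optimal. What is the right dependence on $d$?

The transport serving both models depends on $m$. Can a single mapping be optimal at all widths?

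For $d\ge4$ and $\delta\ll\rho\ll1$, a network close to initialization can express targets that its linearization cannot express within the same radius. Does gradient descent find such weights?

## References

- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18, 2017.
- Y. Bai and J. D. Lee. Beyond linearization: on quadratic and higher-order approximation of wide neural networks. *ICLR*, 2020.
- O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334, 2002.
- L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- A. Dvoretzky, A. Wald and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* 22, 1951.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 2021.
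- J. He and Z. Tian. Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks. arXiv:2606.24795, 2026.
- D. Hsu, C. Sanford, R. Servedio and E.-V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. *COLT*, 2021.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- Z. Ji, M. Telgarsky and R. Xian. Neural tangent kernels, transportation mappings, and universal approximation. *ICLR*, 2020. arXiv:1910.06956.
- X. Liu, T. Mao and J. Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351, 2025.
- Y. Liu, T. Mao, J. W. Siegel and J. Xu. Parameter bounds and inverse approximation for linearized ReLU$^k$ networks on the sphere. arXiv:2611.00656, 2026.
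- T. Mao, J. W. Siegel and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.
- G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.
- A. Seeger, C. D. Sogge and E. M. Stein. Regularity properties of Fourier integral operators. *Ann. of Math.* 134, 1991.
- A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- Y. Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. *Constr. Approx.* 62, 2025.
- G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

## A Technical lemmas

**Volumes and smoothing.** The unit balls of dimensions $d-1$ and $d+1$ have volume $d^{-d/2}$ up to factors $C^d$. Let $\phi$ be the probability density on $\mathbb R^{d+1}$ proportional to $(1-\|y\|^2)_+^2$, and let $\phi_r(y):=r^{-(d+1)}\phi(y/r)$. The normalizing integral is at least $(3/4)^22^{-(d+1)}V$, so $\|\phi\|_\infty+\|\partial_b\phi\|_\infty\lesssim1/V$. With Cauchy–Schwarz, this gives

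$$
|u|*\phi_r\lesssim[u]_r,\qquad |u|*|\partial_b\phi_r|\lesssim[u]_r/r,\qquad\|\partial_b\phi_r\|_{L_1}\lesssim1/r.\tag{A.1}
$$

Comparing volumes gives $[u]_{r/2}\lesssim[u]_r$. If $u$ vanishes outside the ball of radius $5$, integrating its unit ball averages over the ball of radius $6$ gives

$$
\|u\|_{L_1}\lesssim V[u]_1,\qquad\|u\|_{L_2}^2\lesssim V[u]_1^2\lesssim[u]_1^2.\tag{A.2}
$$

**Uniform deviations.** The following standard bound combines Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996) with Talagrand's inequality (Bousquet, 2002).

**Lemma A.1.** *Let $\mathcal G$ be a countable class of measurable functions whose subgraphs have VC dimension at most $n\ge1$, and suppose $|g|\le E$ for all $g\in\mathcal G$. For i.i.d. $X_1,\dots,X_m$ and $t>0$, with probability at least $1-e^{-t}$,*

$$
\sup_{g\in\mathcal G}\Big|\frac1{\sqrt m}\sum_j\big(g(X_j)-\mathbb Eg\big)\Big|\le C\Big((\mathbb EE^2)^{1/2}(\sqrt n+\sqrt t)+\frac{t\|E\|_\infty}{\sqrt m}\Big).
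$$

At initialization both models equal $\mathrm{Net}_w$, which is uniformly small.

**Lemma A.2.** *For $\eta\le1/2$, with probability at least $1-\eta$, $\sup_{\mathbb B}|\mathrm{Net}_w|\le C\epsilon(\sqrt d+\sqrt{\ln(1/\eta)})$.*

*Proof.* Let $\mu(x):=\mathbb E\sigma(\langle w,\tilde x\rangle)\in[0,1]$. Hoeffding's inequality controls $\mu(x)m^{-1/2}\sum_js_j$ uniformly in $x$. Conditionally on the signs,

$$
\sup_{x\in\mathbb B}\Big|m^{-1/2}\sum_js_j\big(\sigma(\langle w_j,\tilde x\rangle)-\mu(x)\big)\Big|
$$

is a $\sqrt2$-Lipschitz function of $(w_j)_j$. By symmetrization and contraction, its mean is at most $4\sqrt{2(d+1)}$. Gaussian concentration finishes the proof. ∎

## B Deferred proofs from Section 2

*Proof of Theorem 2.2.* Set $A:=\epsilon\sqrt m$.

**A random move.** Both integrands defining $H[\pi]$ are odd in $z$. Replace the negative part of $\pi$ by positive mass at the reflected pairs $(w,-z)$. This preserves both models, the load, the range and the cost, so assume $\pi\ge0$.

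On $\|w\|\le6$ the density $G$ is at least $(2\pi)^{-(d+1)/2}e^{-18}$. The hypothesis thus gives $\mathrm{load}\le AG$ and $\int\|z\|^2d\pi\le A/4$. Add the mass $(AG-\mathrm{load})\,dw$ at $z=0$ and divide by $A$. The result is the law of a pair $(w,z)$ with

$$
w\sim G,\qquad\|z\|\le\rho,\qquad\mathbb E\|z\|^2\le\tfrac14,\qquad A\,\mathbb E\,h^H_x(w,z)=H[\pi](x).
$$

Here $h^H_x$ is the integrand defining $H[\pi](x)$, including the factor $\frac12$ for $\mathrm{Net}$. It satisfies $|h_x^H|\le\|\tilde x\|\|z\|$.

**A deterministic move.** Represent $z=Z(w,U)$, where $Z$ is Borel, $\|Z\|\le\rho$, and $U$ is uniform on $[0,1]$ and independent of $w$. Partition $\mathbb R^{d+1}$ into $n$ slabs of Gaussian measure $1/n$. Draw independent uniform variables $U_1,\dots,U_n$, and set $D(w):=Z(w,U_i)$ on slab $i$.

For bounded Borel $h$, the integral $\int h(w,D(w))\,dG$ is a sum of $n$ independent terms, each bounded by $\|h\|_\infty/n$. Its mean is $\mathbb Eh(w,z)$ and its variance is at most $\|h\|_\infty^2/n$.

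Under any law with $w\sim G$ and $\|z\|\le\rho$, the function $x\mapsto\mathbb Eh_x^H$ is Lipschitz on $\|x\|\le2$, with a constant depending only on $d$ and $\rho$. For $\mathrm{Net}$, this holds because the integrand is $(\|w\|+\rho)$-Lipschitz. For $\mathrm{Lin}$, use that the activations at $x$ and $y$ differ with probability $\angle(\tilde x,\tilde y)/\pi\le\|x-y\|$.

Apply Chebyshev's inequality to $\|z\|^2$ and to both integrands on a sufficiently fine finite net of $\mathbb B$. For large $n$, some realization of $D$ then satisfies

$$
\mathbb E\|D(w)\|^2\le\tfrac12,\qquad\sup_{x\in\mathbb B}\big|A\,\mathbb Eh_x^H(w,D(w))-H[\pi](x)\big|\le\epsilon\quad\text{for both }H.\tag{B.1}
$$

Fix this realization and set $\mathcal T:=AD$, so that $\tau_j=w_j+s_jD(w_j)$.

**Concentration.** The first condition in (1.2) always holds. By the multiplicative Chernoff bound, the second fails with probability at most $\exp(-m/(6\rho^2))\le\eta/4$.

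Next, $H_\tau(x)=\mathrm{Net}_w(x)+\frac\epsilon{\sqrt m}\sum_jg_x^H(w_j,s_j)$, where, with $v:=w+sD(w)$,

$$
g_x^{\mathrm{Lin}}:=\langle D(w),\tilde x\rangle\sigma'(\langle w,\tilde x\rangle),\qquad g_x^{\mathrm{Net}}:=s\sigma(\langle v,\tilde x\rangle)-s\sigma(\langle w,\tilde x\rangle).
$$

Averaging over $s$ gives $\mathbb Eg_x^H=\mathbb Eh_x^H(w,D(w))$. For $\|x\|<2$, both classes have envelope $\sqrt5\|D\|$.

For fixed $(w,s,y)$, whether $y<g_x^H(w,s)$ is determined by the signs of at most five affine functions of $x$: at most two select an affine piece of $g_x^H$, and at most three compare a nonzero piece with $y$. For $n\ge d$, any $5n$ affine functions on $\mathbb R^d$ have at most $(Cn/d)^d$ sign patterns. Hence the subgraphs have VC dimension at most $Cd$.

Apply Lemma A.1 to each class, indexed by the rational points of $\{\|x\|<2\}$, with $t=\ln(4/\eta)$. Since $m\ge\rho^2t$, the bound is $C(\sqrt d+\sqrt t)$.

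This bound extends to all of $\mathbb B$. Almost surely, at most $d$ of the hyperplanes $\langle w_j,\tilde x\rangle=0$ pass through any point, and their normals are linearly independent. Every $x\in\mathbb B$ is therefore a limit of rational points with the same initial activations, and the means are continuous in $x$. Combining this with (B.1) and Lemma A.2 at level $\eta/4$ completes the proof. ∎

## C Deferred proofs from Section 3

*Proof of Lemma 3.1.* If $p=0$ almost everywhere, the zero plan works, so assume otherwise. Throughout, $r:=\bar\rho/2$.

**The NTK alone.** Let $\pi_0$ be the image of $c_{\mathrm{Lin}}\mathbf 1[\|w\|\le5]\,dw$ under $w\mapsto(w,\,p(w)\mathbf e/c_{\mathrm{Lin}})$. Since $\langle\mathbf e,\tilde x\rangle=1$, it has $\mathrm{Lin}[\pi_0]=F_p$. Its range is at most $\rho$ and its load is at most $c_{\mathrm{Lin}}$. By (A.2),

$$
\int\|z\|^2d\pi_0=\|p\|_{L_2}^2/c_{\mathrm{Lin}}\lesssim c_{\mathrm{Lin}}.
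$$

**The network alone.** Let $\pi$ be the image of $\big(2q(v)\phi_r(y)+p(v)\partial_b\phi_r(y)\big)dv\,dy$ under $(v,y)\mapsto(v+y,-y)$. Its range is at most $r$, and by (A.1) its load is $\lesssim c_{\mathrm{Net}}$. Moreover,

$$
\mathrm{Net}[\pi](x)=\frac12\iint\big(2q(v)\phi_r(y)+p(v)\partial_b\phi_r(y)\big)\big[\sigma(\langle v,\tilde x\rangle)-\sigma(\langle v+2y,\tilde x\rangle)\big]\,dv\,dy.
$$

The terms containing $\sigma(\langle v,\tilde x\rangle)$ give $R[q]$, because $\int\phi_r=1$ and $\int\partial_b\phi_r=0$. The other two terms cancel. Indeed, integrating by parts in the last coordinate of $v$ and of $y$, respectively,

$$
\begin{aligned}
\iint2q(v)\phi_r(y)\sigma(\langle v+2y,\tilde x\rangle)
&=2\iint p(v)\phi_r(y)\sigma'(\langle v+2y,\tilde x\rangle)\\
&=-\iint p(v)\partial_b\phi_r(y)\sigma(\langle v+2y,\tilde x\rangle).
\end{aligned}
$$

**Both models, $\rho\le5$.** For $t\in\{\frac12,1\}$, let $\Gamma_t$ be the image of $q(v)\phi_r(y)\,dv\,dy$ under $(v,y)\mapsto(v+y,-ty)$. The starting point $w=v+y$ does not depend on $t$, and $w\pm z=v+(1\mp t)y$. With the convention $q*\phi_0=q$, it follows that

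$$
\mathrm{Lin}[\Gamma_t]=t\,\mathrm{Lin}[\Gamma_1],\qquad\mathrm{Net}[\Gamma_t]=\tfrac12R\big[q*\phi_{(1-t)r}-q*\phi_{(1+t)r}\big].
$$

The gathering plan $\pi_1:=2\Gamma_1-4\Gamma_{1/2}$ therefore satisfies

$$
\mathrm{Lin}[\pi_1]=0,\qquad\mathrm{Net}[\pi_1]=R[q-q*\beta],\qquad\text{where }\beta:=\phi_{2r}+2\phi_{r/2}-2\phi_{3r/2}.
$$

Its range is at most $r$, and its load is at most $6|q|*\phi_r\lesssim[q]_{\bar\rho}$.

The spreading plan is $\pi_2:=-p(w)\,\partial_b\beta(z)\,dw\,dz$. Its range is at most $2r=\bar\rho$, and its load is $\lesssim\|p\|_\infty/\bar\rho\le5c_{\mathrm{Lin}}$. Since $\int\beta=1$, integration by parts gives $-\int z\,\partial_b\beta(z)\,dz=\mathbf e$, and so $\mathrm{Lin}[\pi_2]=F_p$. Since $\partial_b\beta$ is odd, the two halves of $\mathrm{Net}[\pi_2]$ are equal, and

$$
\mathrm{Net}[\pi_2]=R[-p*\partial_b\beta]=R[q*\beta].
$$

By (3.1), the plan $\pi_1+\pi_2$ has all the required properties.

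**Both models, $\rho>5$.** Start from $\pi_0$, and correct its network using nodes that are inactive on all of $\mathbb B$. By positive homogeneity,

$$
F_p(x)-\mathrm{Net}[\pi_0](x)=\int\sigma(\langle v,\tilde x\rangle)\,d\nu(v)
$$

for a signed measure $\nu$ on the unit sphere. By (A.2), its total variation satisfies

$$
\|\nu\|\le5\|q\|_{L_1}+\int(\|w\|+\|z\|)\,d\pi_0\lesssim V\big([q]_1+c_{\mathrm{Lin}}\big).
$$

Let $\pi_3$ be the image of $2V^{-1}\mathbf 1[\|w+3\mathbf e\|\le1]\,dw\,d\nu(v)$ under $(w,v)\mapsto(w,v-w)$. Its range is at most $5$, and its load is at most $2\|\nu\|/V\lesssim c_{\mathrm{Net}}+c_{\mathrm{Lin}}$. On its support, for $x\in\mathbb B$,

$$
\langle w,\tilde x\rangle\le\sqrt2-3<0,\qquad\langle w-z,\tilde x\rangle=\langle2w-v,\tilde x\rangle\le3\sqrt2-6<0.
$$

Thus $\mathrm{Lin}[\pi_3]=0$ and $\mathrm{Net}[\pi_3]=F_p-\mathrm{Net}[\pi_0]$ on $\mathbb B$, and $\pi_0+\pi_3$ is the required plan. ∎

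## D Deferred proofs from Section 4

The Fourier convention is $\hat g(\xi)=\int g(x)e^{-i\langle\xi,x\rangle}dx$. The measure $d\theta$ is surface measure on $S^{d-1}$, or counting measure when $d=1$.

*Proof of Lemma 4.1.* Set $L:=\epsilon/\delta$ and $\alpha:=\delta/\sqrt d$.

**Smoothing.** Subdividing segments gives $|f(x)-f(y)|\le\epsilon+L\|x-y\|$ on $\mathbb B$. Hence $g_0(x):=\inf_{y\in\mathbb B}(f(y)+L\|x-y\|)$ is $L$-Lipschitz on $\mathbb R^d$, and $f-\epsilon\le g_0\le f$ on $\mathbb B$. Define

$$
g(x):=(g_0(x)-g_0(0))\min\{1,(2-\|x\|)_+\}.
$$

This function is supported in $2\mathbb B$, bounded by $L$, and $3L$-Lipschitz, and $|f-f(0)-g|\le\epsilon$ on $\mathbb B$. Let $G_\alpha$ be the centered Gaussian density on $\mathbb R^d$ with covariance $\alpha^2I$. Then $|g-g*G_\alpha|\le3L\alpha\sqrt d=3\epsilon$. It suffices to represent $f(0)+g*G_\alpha$.

**The density.** Fourier inversion in polar coordinates gives $G_\alpha(x)=\int k(\langle\theta,x\rangle)\,d\theta$, where

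$$
k(t):=\frac1{2(2\pi)^d}\int_{\mathbb R}|\omega|^{d-1}e^{i\omega t-\alpha^2\omega^2/2}\,d\omega.
$$

For $j\in\{0,1\}$, define

$$
S_j\gamma(\theta,t):=\int\gamma(y)\,k^{(j)}(t-\langle\theta,y\rangle)\,dy,\qquad h_\theta(t):=S_0g(\theta,t).
$$

Then $g*G_\alpha(x)=\int h_\theta(\langle\theta,x\rangle)\,d\theta$. Integration by parts in $y$ gives $h_\theta^{(j+1)}=\sum_i\theta_iS_j(\partial_ig)$.

Fix a smooth $\zeta$ supported in $[-2,2]$ and equal to one on $[-1,1]$. Use the coordinates $w=\lambda(\theta,-t)$ with $\lambda>0$, in which $dw=\lambda^d\,d\lambda\,d\theta\,dt$. Let $\Omega:=\{1\le\lambda\le2,\ |t|\le2\}$, which lies in the ball of radius $5$, and set

$$
p_1(w):=\lambda^{-d}\,\mathbf 1[1\le\lambda\le2]\,(\zeta h_\theta)'(t),\qquad p:=p_1+2f(0)\phi.
$$

This $p$ is regular. For $x\in\mathbb B$,

$$
F_{p_1}(x)=\int_{S^{d-1}}\int_{-\infty}^{\langle\theta,x\rangle}(\zeta h_\theta)'(t)\,dt\,d\theta=g*G_\alpha(x).
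$$

By symmetry $F_\phi=\frac12$, so $\sup_{\mathbb B}|f-F_p|\le4\epsilon$. The term $2f(0)\phi$ and its $b$-derivative are $\lesssim d^{d/2}|f(0)|$ in absolute value.

Since $\partial_b=-\lambda^{-1}\partial_t$, the remaining term satisfies $|\partial_b^jp_1|\le C\mathbf 1_\Omega\sum_{i\le j+1}|h_\theta^{(i)}(t)|$. As $\delta\le1$, it therefore suffices to prove the following for every $\gamma$ supported in $2\mathbb B$ with $|\gamma|\le3L$:

$$
\|S_j\gamma\|_\infty\lesssim d^{d/2}L\delta^{-(d-1+j)},\qquad[\mathbf 1_\Omega S_j\gamma]_r\lesssim d^{d/2}L\delta^{-j}(\delta r)^{-(d-1)/2}.\tag{D.1}
$$

**Decay of the kernel.** For $t\ge0$, rotate the contour in

$$
k^{(j)}(t)=(2\pi)^{-d}\,\mathrm{Re}\int_0^\infty(i\omega)^j\omega^{d-1}e^{i\omega t-\alpha^2\omega^2/2}\,d\omega
$$

to the ray of argument $\pi/6$. Since $k$ is even, this gives, for all $t$,

$$
|k^{(j)}(t)|\le\int_0^\infty\omega^{d-1+j}e^{-\alpha^2\omega^2/4-\omega|t|/2}\,d\omega.
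$$

If $n:=d-1+j\ge1$, then for $T\ge0$,

$$
\int_{|t|\ge T}|k^{(j)}|\le4\int_0^\infty\omega^{n-1}e^{-\alpha^2\omega^2/4-\omega T/2}\,d\omega\le4\min\big\{(2/\alpha)^n\Gamma(n/2),\ (2/T)^n\Gamma(n)\big\}.
$$

The right side is $\lesssim d^d\max\{\delta,T\}^{-n}$. This final bound also holds when $n=0$, since then $k=G_\alpha/2$.

Hyperplane sections of $2\mathbb B$ have volume $\lesssim d^{-d/2}$. Thus, if $\gamma$ vanishes on $\{y:|t-\langle\theta,y\rangle|<T\}$,

$$
|S_j\gamma(\theta,t)|\lesssim d^{d/2}L\max\{\delta,T\}^{-(d-1+j)}.\tag{D.2}
$$

Taking $T=0$ proves the first half of (D.1).

**A global $L_2$ bound.** The Fourier transform of $S_j\gamma(\theta,\cdot)$ is

$$
\tfrac12(2\pi)^{1-d}(i\omega)^j|\omega|^{d-1}e^{-\alpha^2\omega^2/2}\,\hat\gamma(\omega\theta).
$$

Plancherel's theorem, first in $t$ and then in $\mathbb R^d$, gives

$$
\iint|S_j\gamma|^2\,dt\,d\theta\lesssim\sup_{\omega>0}\big(\omega^{d-1+2j}e^{-\alpha^2\omega^2}\big)\|\gamma\|_{L_2}^2\lesssim d^d\delta^{-(d-1+2j)}\|\gamma\|_{L_2}^2.\tag{D.3}
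$$

**Localization.** Let $Q$ be a ball of radius $r$ meeting $\Omega$, and fix $w_0=\lambda_0(\theta_0,-t_0)\in Q\cap\Omega$. Every $w=\lambda(\theta,-t)\in Q\cap\Omega$ has $|\lambda-\lambda_0|\le2r$ and $\|w/\lambda-w_0/\lambda_0\|\le2r+2\sqrt5\,r\le7r$. Consequently, for $y\in2\mathbb B$,

$$
\big|(t-\langle\theta,y\rangle)-(t_0-\langle\theta_0,y\rangle)\big|\le16r.
$$

Let $\gamma_1$ be the restriction of $\gamma$ to the slab $|t_0-\langle\theta_0,y\rangle|\le17r$, and let $\gamma_2:=\gamma-\gamma_1$. On $Q\cap\Omega$, the bound (D.2) applies to $\gamma_2$ with $T=r$. Since $r\ge\delta$,

$$
|S_j\gamma_2|\lesssim d^{d/2}Lr^{-(d-1+j)}\le d^{d/2}L\delta^{-j}(\delta r)^{-(d-1)/2}.
$$

For the other part, $\|\gamma_1\|_{L_2}^2\lesssim d^{-d/2}L^2r$. On $Q\cap\Omega$ the coordinate $\lambda$ ranges over an interval of length at most $4r$, so (D.3) gives

$$
\frac1{Vr^{d+1}}\int_{Q\cap\Omega}|S_j\gamma_1|^2\,dw\lesssim\frac{d^{d/2}}{r^{d+1}}\cdot r\cdot d^d\delta^{-(d-1+2j)}\cdot d^{-d/2}L^2r=d^dL^2\delta^{-2j}(\delta r)^{-(d-1)}.
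$$

The last two displays prove the second half of (D.1). ∎

## E Deferred proofs from Section 5

The first step bounds oscillatory integrals over hyperplanes.

**Lemma E.1.** *Let $\chi$ be smooth and supported in $\mathbb B$. For every unit vector $\theta=(\theta_1,\theta')$ and every $t\in\mathbb R$,*

$$
\Big|\int_{\langle\theta,x\rangle=t}\chi e^{i\Phi}\Big|\le C_d\|\chi\|_{C^{3d+4}}\,\kappa^{-(d-1)/2}\big(1+N\|\theta'\|/\kappa\big)^{-d}.
$$

*Proof.* The case $d=1$ is immediate, so let $d\ge2$ and $U:=\chi e^{i\Phi}$. The distributional Fourier transform of $e^{i\kappa\|x'\|^2/2}$ has constant modulus $(2\pi/\kappa)^{(d-1)/2}$. The transform of $\chi(x_1,\cdot)$ has $L_1$ norm at most $C_d\|\chi\|_{C^d}$. Convolving these and integrating over $x_1$ gives $|\hat U|\le C_d\|\chi\|_{C^d}\kappa^{-(d-1)/2}$.

Multiplying $\hat U(\xi)$ by $\xi_1-N$ replaces $\chi$ by $-i\partial_1\chi$. For $l\ge2$, multiplying by $\xi_l/\kappa$ replaces $\chi$ by $x_l\chi-i\kappa^{-1}\partial_l\chi$. Using at most $2d+4$ such operations,

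$$
|\hat U(\xi)|\le C_d\|\chi\|_{C^{3d+4}}\,\kappa^{-(d-1)/2}(1+|\xi_1-N|)^{-d-2}(1+\|\xi'\|/\kappa)^{-d-2}.
$$

By the Fourier slice theorem, the hyperplane integral is at most $\int_{\mathbb R}|\hat U(\omega\theta)|\,d\omega$ in absolute value. Put $\vartheta:=\|\theta'\|/\kappa\le1$, $X:=|\omega\theta_1-N|$ and $Y:=|\omega|\vartheta$. From $N\le X+|\omega\theta_1|$ it follows that $N\vartheta\le\vartheta X+|\theta_1|Y$. Together with $\kappa\le N$, this gives

$$
1+N\vartheta\le(1+X)(1+Y),\qquad1\le|\theta_1|+N\vartheta\le|\theta_1|(1+Y)+\vartheta(1+X).
$$

Therefore

$$
\int\frac{d\omega}{(1+X)^{d+2}(1+Y)^{d+2}}\le\frac1{(1+N\vartheta)^d}\int\Big(\frac{|\theta_1|}{(1+X)^2}+\frac{\vartheta}{(1+Y)^2}\Big)d\omega\le\frac4{(1+N\vartheta)^d}.\qquad∎
$$

*Proof of Lemma 5.1.* Fix a smooth probability density $\chi_0$ supported in $\mathbb B$, and set $U:=\chi_0\sin\Phi$ and $\psi:=-N^{-2}\Delta U$.

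**Part 1.** On $\mathbb B$, $N\le\|\nabla\Phi\|\le\sqrt2N$ and $|\Delta\Phi|\le dN$, so $\|\psi\|_\infty\le C_d$. Moving the Laplacian onto $\sin\Phi$ gives

$$
\begin{aligned}
\int\psi\sin\Phi&=N^{-2}\int\chi_0\big(\|\nabla\Phi\|^2\sin^2\Phi-\Delta\Phi\sin\Phi\cos\Phi\big)\\
&\ge\frac12-\frac12\int\chi_0\cos2\Phi-\frac dN.
\end{aligned}
$$

One integration by parts in $x_1$ bounds the last integral by $C_d/N$.

**Part 2.** Let $v=(u,b)$. If $u=0$, then $\Psi(v)=0$ and $J(v)=0$, because $\psi$ is orthogonal to affine functions. Otherwise let $\theta=u/\|u\|$. For affine $\ell$, Green's formula gives

$$
\int_{\langle v,\tilde x\rangle\ge0}\ell\,\Delta U=\int_{\langle v,\tilde x\rangle=0}(U\partial_\theta\ell-\ell\,\partial_\theta U).
$$

For $\ell=\langle v,\tilde x\rangle$, the integrand on the right is $\|u\|U$. When $\ell$ is a coordinate of $\tilde x$, it is the imaginary part of $N\chi e^{i\Phi}$, where

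$$
\chi:=N^{-1}\big(\chi_0\partial_\theta\ell-\ell\,\partial_\theta\chi_0-i\ell\chi_0\partial_\theta\Phi\big)\qquad\text{has}\qquad\|\chi\|_{C^{3d+4}}\le C_d.
$$

Lemma E.1 now yields

$$
\|J(v)\|+\frac{N|\Psi(v)|}{\|u\|}\le C_dN^{-1}\kappa^{-(d-1)/2}\Big(1+\frac{\|u'\|}{r\|u\|}\Big)^{-d},\tag{E.1}
$$

which implies part 2.

**Part 3.** Let $a$ consist of the first $d$ coordinates of $w$. If $u\neq 0$ and $\|u-a\|\le r\le1$, then $\|u\|\le1+\|a\|$ and

$$
1+\frac{\|a'\|}r\le2+\frac{\|u'\|}r\le2(1+\|a\|)\Big(1+\frac{\|u'\|}{r\|u\|}\Big).
$$

By (E.1), the supremum in part 3 is at most

$$
C_dN^{-1}\kappa^{-(d-1)/2}(1+\|a\|)^{d+1}(1+\|a'\|/r)^{-d}.
$$

Now $(1+\|a\|)^{d+1}e^{-\|a\|^2/2}\le C_de^{-a_1^2/4}$ and $\int_{\mathbb R^{d-1}}(1+\|a'\|/r)^{-d}da'\le C_dr^{d-1}$. The expectation is therefore at most $C_dN^{-1}\kappa^{-(d-1)/2}r^{d-1}$. Substituting $\kappa=Nr$ finishes the proof. ∎

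*Proof of Theorem 1.2.* By part 1 of Lemma 5.1, there are $C_0,N_0\ge1$ depending only on $d$ such that, whenever $N\ge N_0$ and $1\le\kappa\le N$,

$$
\int\psi\sin\Phi\ge\frac14\qquad\text{and}\qquad\Big|\int\psi h\Big|\le C_0\|h\|_{L_1(P)}\quad\text{for all }h.
$$

Set $N:=1/(16C_0K\delta)$. If $N<N_0$, the claimed bound exceeds one for a suitable $C_d$, so assume $N\ge N_0$. With $\kappa$ as in the table below, let

$$
f:=\frac{\epsilon}{2N\delta}\sin\Phi.
$$

This function is $(\epsilon/\delta)$-Lipschitz on $\mathbb B$, vanishes at the origin, and has $\int\psi f\ge2C_0K\epsilon$. Thus $\|f-H_\tau\|_{L_1(P)}\le K\epsilon$ implies

$$
K\le\frac1\epsilon\int\psi H_\tau=\frac1{\sqrt m}\sum_js_j\Psi(w_j)+\frac1{\sqrt m}\sum_js_jI_j,\tag{E.2}
$$

where $I_j=\langle J(w_j),\tau_j-w_j\rangle$ for $\mathrm{Lin}$, and

$$
I_j=\Psi(\tau_j)-\Psi(w_j)=\int_0^1\big\langle J(w_j+t(\tau_j-w_j)),\tau_j-w_j\big\rangle\,dt
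$$

for $\mathrm{Net}$. By independence of the signs and part 2 of Lemma 5.1, the first term on the right of (E.2) has expected absolute value at most $C_dN^{-2}$.

Write $\operatorname{avg}$ for the average over $j$. Each row below gives a variable $Y$, depending only on the initialization, such that $\operatorname{avg}|I_j|\le Y$ for all $\rho$-close $\tau$.

| Model | Radius | $\kappa$ | $Y$ | Bound on $\mathbb EY$ |
|---|---|---|---|---|
| Lin | $\rho\le\delta^{-(d-1)/2}$ | $1$ | $\rho\operatorname{avg}\lVert J(w_j)\rVert$ | $C_d\rho N^{-d}$ |
| Lin | $\rho>\delta^{-(d-1)/2}$ | $N$ | $\sup_v\lVert J(v)\rVert$ | $C_dN^{-(d+1)/2}$ |
| Net | $\rho\le1/N$ | $1$ | $\rho\operatorname{avg}\sup_{\lVert v-w_j\rVert\le1/N}\lVert J(v)\rVert$ | $C_d\rho N^{-d}$ |
| Net | $1/N<\rho\le1$ | $N\rho$ | $2\operatorname{avg}\sup_{\lVert v-w_j\rVert\le\rho}\lvert\Psi(v)\rvert$ | $C_dN^{-(d+3)/2}\rho^{(d-1)/2}$ |
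| Net | $\rho>1$ | $N$ | $C_dN^{-(d+3)/2}(1+\operatorname{avg}\lVert w_j\rVert)$ | $C_dN^{-(d+3)/2}$ |

Rows 1, 3 and 4 use part 3 of Lemma 5.1. Rows 2 and 5 use part 2, together with $\operatorname{avg}\|\tau_j-w_j\|\le1$, which follows from (1.2).

In every row, $\mathbb EY\le C_dK^{d+1}m_H^{-1/2}$. This follows by substituting $1/N=16C_0K\delta$, except in row 3 when $\rho>\delta$. In that case, use $\rho N^{-d}\le N^{-d-1}$ and $m_{\mathrm{Net}}\le\delta^{-2d-2}$.

By Markov's inequality, the probability that some $\rho$-close $\tau$ satisfies (E.2) is at most

$$
\frac{C_dN^{-2}+\sqrt m\,\mathbb EY}{K}\le C_dK^d\Big(\delta+\sqrt{m/m_H}\Big).
$$

Finally, the bound in row 1 is valid for every $\rho>0$ and uses only the first condition in (1.2). This proves the last assertion of the theorem. ∎
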